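# With Gaussian Predictors, Estimating the Central Variance Subspace Is Computationally as Hard as Exhausting the Central Mean Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central variance subspace (CVS) is usually estimated by exhausting the central mean subspace (CMS) and removing the mean. We show that, for Gaussian predictors and a bounded number of indices, no method can be more than polynomially cheaper. Take any estimator of the CVS that is valid, under moment and Lipschitz conditions on the errors, for a monotone single-index variance and a smooth multi-index mean. Polynomially many calls to it yield an estimate of the CMS of a regression with independent errors, exhaustive up to a tolerance set by the accuracy of the estimator. The proof rests on a new candidate matrix, which turns an arbitrary test of independence into directions of the central subspace. When low-order moments of the squared errors identify the CVS, estimating the CVS, exhausting the CMS and estimating the mean are equivalent as polynomial-time tasks. Under a standard lattice assumption, none of them is tractable. For statistical query algorithms, a variance signal of small fixed size $\lambda$, and a mean with $s$ bounded derivatives, the cost of locating the CVS among $p$ predictors is $p^{\Theta(\lambda^{-1/s})}$.

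*Key words and phrases:* Candidate matrix, central variance subspace, computational complexity, exhaustiveness, heteroscedasticity.

## 1. Introduction

Consider the regression of a response $Y$ on a $p\times1$ predictor $X$, with mean $\phi(X)=E(Y|X)$ and variance $\sigma^2(X)=\mathrm{Var}(Y|X)$. Sufficient dimension reduction seeks a few linear combinations of $X$ through which such features operate. The *central mean subspace* (CMS, Cook and Li (2002)) collects those for $\phi$, and the *central variance subspace* (CVS, Zhu and Zhu (2009)) collects those for $\sigma^2$.

Zhu and Zhu (2009) argued that the CMS has to be recovered exhaustively before the CVS can be found, since a missed direction of the mean remains in the residuals. Later methods also rely on an estimate of the mean. They include the semiparametric estimators of Luo, Li and Yin (2014) and Ma and Zhu (2019), and the high dimensional estimators of Na and Kolar (2021).

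That these methods need the mean does not show that every method does. A variance can often be estimated well when the mean is estimated poorly (Wang, Brown, Cai and Levine (2008); Aronow and Lopatto (2026)), or cannot be estimated at all (Kong and Valiant (2018)). The question matters most when $p$ is large. The indices of a mean can then be very expensive to compute (Damian, Pillaud-Vivien, Lee and Bruna (2024); Troiani et al. (2024)). A monotone variance index, in contrast, would be found by one least squares fit if the errors were observed. A method that bypassed the CMS would therefore be valuable.

We prove that, for Gaussian predictors and a bounded number of indices, bypassing the CMS gives at most a polynomial saving. Any valid estimator of a one-dimensional CVS can be converted, at polynomial cost, into an exhaustive estimator of the CMS for homoscedastic regressions with independent errors. If the estimator has a polynomial rate of convergence, the conversion extends to heteroscedastic regressions. These results use no complexity conjecture and place no restriction on the form of the estimator.

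The closest earlier results derive learning algorithms from algorithms that tell structured labels from random ones. Vadhan (2017) needs an algorithm that works for every predictor distribution. Kothari and Livni (2018) fix that distribution, but need an algorithm that works under arbitrary misspecification; they raise the question of a distribution-specific result for well-specified models. Our reduction is of that kind, and it recovers the indices themselves. For one particular periodic model, a reduction from recovery to testing was given by Gupte, Vafa and Vaikuntanathan (2022). Ours applies to unknown smooth links.

Section 2 defines the models. Section 3 introduces the candidate matrix. Section 4 gives the reduction and the equivalence, and Section 5 shows through two examples how hard the problem is. Proofs are in the Appendix.

## 2. Models and Exhaustiveness

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_{\mathcal T}$ for the orthogonal projection onto a subspace $\mathcal T$. An integer $s\ge1$ is fixed throughout.

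**Definition 2.1.** For $d,L\ge1$, let $\mathcal P_p(d,L)$ be the set of laws of $(X,Y)$ with $X\sim N(0,I_p)$ that satisfy the following conditions.

(C1) For some subspace $\mathcal S$ of dimension at most $d$, and all 1-Lipschitz $t$,
$$|E\{t(Y)|X=x\}-E\{t(Y)|X=x'\}|\le L|P_{\mathcal S}(x-x')|.$$

(C2) The derivatives of $\phi$ of orders $1,\ldots,s$ are continuous with operator norm at most $L$, the function $\sigma^2$ is $L$-Lipschitz, and $E(Y^4|X=x)\le L^4$.

For $0<\lambda\le1$, let $\mathcal V_p(d,L,\lambda)$ be the subset on which
$$\sigma^2(x)=c_0+\lambda\tanh(\alpha^Tx)\tag{2.1}$$
for some constant $c_0$ and unit vector $\alpha$.

We take $\mathcal S$ to be the smallest subspace in (C1), which is the central subspace $\mathcal S_{Y|X}$. It contains the CMS $\mathcal S_M$ and the CVS $\mathcal S_V$. Model (2.1) is a very favorable case for the variance: the CVS is known to be the line spanned by $\alpha$, and the link is monotone and known up to a constant.

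**Remark 1.** If $Y=\phi(X)+e$ with $e$ independent of $X$, then $\mathcal S=\mathcal S_M$. For a bounded response, only the first two conditional moments need an index structure. Indeed, if $|Y|\le1$, replace $Y$ by a variable that equals $\pm1$ with probabilities $(2+Y^2\pm2Y)/8$, and 0 otherwise. It has mean $\phi/2$, variance $1/2+\sigma^2/4$, and central subspace $\mathcal S_M+\mathcal S_V$.

**Definition 2.2.** A subspace $\mathcal T$ is *$\varepsilon$-exhaustive* if
$$\mathcal E(\mathcal T):=E[\mathrm{Var}\{\phi(X)|P_{\mathcal T}X\}]\le\varepsilon .$$

Thus $\mathcal E(\mathcal T)=0$ exactly when $\mathcal T\supseteq\mathcal S_M$.

Running time is counted in real arithmetic. Elementary functions, normal quantiles and random draws have unit cost, and a singular value decomposition costs $O(p^3)$.

## 3. A Candidate Matrix from an Arbitrary Test

Let $(W_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(W,Y)$, where $W\sim N(0,I_p)$. Let $T$ be any statistic of $n$ pairs, possibly randomized, with values in $[0,1]$. Draw independent $\xi_i\sim N(0,I_p)$, and split each predictor into two independent standard normal vectors,
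$$F_i=W_i\sin\theta+\xi_i\cos\theta,\qquad H_i=W_i\cos\theta-\xi_i\sin\theta .$$
We feed $F_i$ to the statistic and hold $H_i$ back. Put $T_\theta=T\{(F_i,Y_i)_{i\le n}\}$ and $G(\theta)=ET_\theta$. If $T$ is a test of independence, $G(0)$ is its rejection probability under independence and $G(\pi/2)$ is its power. For $0\le\theta<\pi/2$, define
$$M(\theta)=E\Big[T_\theta\sum_{i=1}^n\{H_iF_i^T-\tan\theta\,(H_iH_i^T-I_p)\}\Big].\tag{3.1}$$

**Theorem 1.**

(a) *The columns of $M(\theta)$ lie in $\mathcal S_{Y|W}$.*

(b) *For $0\le\theta_1<\pi/2$, $\int_0^{\theta_1}\mathrm{tr}\,M(\theta)\,d\theta=G(\theta_1)-G(0)$.*

(c) *Suppose that $T$, averaged over its randomization, is 1-Lipschitz in each response. Suppose also that, for a matrix $J$ of rank at most $d$ with $\|J\|\le1$, and all 1-Lipschitz $t$,*
$$|E\{t(Y)|W=w\}-E\{t(Y)|W=w'\}|\le L|J(w-w')|.\tag{3.2}$$
*Then $|M(\theta)^Tu|\le nL|Ju|$ for every $u$, and $|G(\pi/2)-G(\theta)|\le nL\sqrt d\,(\pi/2-\theta)$.*

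The held-out vectors can be related to the output of the test only through the responses, which explains (a). By (b), the integrated matrix cannot vanish if the test has power at $\theta_1$. Since (3.1) is the mean of an observable matrix, it can be estimated without knowing how the test works.

The splitting is the classical Gaussian rotation (Pisier (1986)), also used in data fission (Leiner et al. (2025)). The two terms in (3.1) are first and second inverse moments of $H_i$, in the spirit of Li (1991) and Cook and Weisberg (1991).

## 4. From the CVS to an Exhaustive Estimate of the CMS

### 4.1. The reduction

Fix $d$ and $L$. Let $L'=L'(L,s)$ be the constant given by Lemma 2 in the Appendix. We are given an estimator $\mathcal A$ that maps $n$ observations to a subspace $\widehat{\mathcal S}_V$. We assume only that, for some $0<r\le1/3$,
$$\Pr\big(\|P_{\widehat{\mathcal S}_V}-\alpha\alpha^T\|\le r\big)\ge\tfrac34\quad\text{under every law in }\mathcal V_{p+2}(d+2,L',\lambda).\tag{4.1}$$
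Put
$$R=\{2\log(100n)\}^{1/2},\qquad \varepsilon=12\lambda\min(1,5rR).\tag{4.2}$$
For a target accuracy $\eta\in(0,1)$, let
$$b=\frac\varepsilon6,\quad h=\frac{\varepsilon}{10^5dL^4n},\quad \eta_0=\frac{h\eta}{(25dnL)^{d+1}},\quad\theta_1=\frac\pi2-\frac1{10nL\sqrt d}.$$
Take $\alpha_0=(1,0)^T$ and $\alpha_1=(\sqrt{1-9r^2},3r)^T$, padded with zeros when regarded as vectors of $\mathbb R^{p+2}$. For $u\in\mathbb R^2$, let
$$D(u)=\lambda\{\tanh(\alpha_0^Tu)-\tanh(\alpha_1^Tu)\}.$$
Fix a piecewise polynomial $C^s$ function $\chi:\mathbb R^2\to[0,1]$ that equals 1 for $|u|\le1$ and 0 for $|u|\ge2$.

The procedure starts from a subspace $\mathcal T_0$, which is $\{0\}$ for homoscedastic data. Let $B$ be a $p\times j$ orthonormal basis of the current subspace, and let $\Pi=I_p-BB^T$. Each round uses fresh data and has three steps.

*Step 1: slice.* Cut each coordinate of $B^TX$ into $K=\lceil h^{-2}\rceil$ intervals of equal probability. For each of the $K^j$ resulting slices $I$, retain the observations with $B^TX\in I$. Replace their predictors by $W=\Pi X+B\xi_0$, with a fresh $\xi_0\sim N(0,I_j)$.

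*Step 2: form tests.* Let $\nu$ and $v$ range over the points of $[0,L^2]$ on grids of spacing $1/(100n)$ that start at $0$ and at $3b$, respectively. Define nonnegative functions $a$ and $\tau$ by
$$a^2(u)=\frac{2b+\chi(u/R)D(u)}{v},\qquad \tau^2(u)=L^2+2+\lambda\tanh(\alpha_1^Tu)-\nu a^2(u).$$
Given pairs $(w_i,y_i)_{i\le n}$, draw $U_i\sim N(0,I_2)$ and $\zeta_i\sim N(0,1)$. Run $\mathcal A$ with predictors $(U_i,w_i)$ and responses
$$Y_i^*=a(U_i)y_i+\tau(U_i)\zeta_i .\tag{4.3}$$
Let $T=1$ if the resulting projection is within $r$ of $\alpha_1\alpha_1^T$, and $T=0$ otherwise.

*Step 3: add a direction.* For each $(I,\nu,v)$, let $\bar M=\int_0^{\theta_1}M(\theta)d\theta$, computed from this test and the pairs $(W,Y)$ of slice $I$. Estimate it by a sample average $\widehat M$. If some $\|\Pi\widehat M\|\ge1/(8d)$, append the leading left singular vector of one such $\Pi\widehat M$ to $B$ and begin a new round. Otherwise return $\widehat{\mathcal T}=\mathrm{span}(B)$. The procedure is abandoned if the dimension exceeds $d$.

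The idea behind (4.3) is as follows. Suppose part of the mean is still unexplained within a slice. For suitable $(\nu,v)$, the variance index of $Y^*$ is essentially $\alpha_1$ when the true predictors are supplied. When unrelated predictors are supplied, the unexplained mean becomes noise and moves the index to $\alpha_0$. So $\mathcal A$ acts as a test of independence, and Theorem 1 extracts a new direction from it.

**Theorem 2.** *Assume (4.1), and let the data follow a law in $\mathcal P_p(d,L)$. Suppose $\|P_{\mathcal T_0}-P_{\mathcal S_V}\|\le\eta_0$; this holds with $\mathcal T_0=\{0\}$ when $\sigma^2$ is constant. For any $\delta\in(0,1)$, the sample sizes in Step 3 can be chosen so that, with probability at least $1-\delta$,*
$$\mathcal E(\widehat{\mathcal T})\le\varepsilon,\qquad\|(I_p-P_{\mathcal S})P_{\widehat{\mathcal T}}\|\le\eta,\qquad\dim\widehat{\mathcal T}\le\dim\mathcal S .$$
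*The expected numbers of observations, calls to $\mathcal A$, and other operations are at most*
$$(Cn/\varepsilon)^{cd}\,p^c\,\eta^{-2}\delta^{-1},\tag{4.4}$$
*where $c$ is an absolute constant and $C$ depends only on $(d,L,s)$.*

**Corollary 1.** *In Theorem 2, let $Y=\phi(X)+e$ with $e$ independent of $X$, and suppose that no proper subspace of $\mathcal S_M$ is $\varepsilon$-exhaustive. Then, with probability at least $1-\delta$, $\dim\widehat{\mathcal T}=\dim\mathcal S_M$ and $\|P_{\widehat{\mathcal T}}-P_{\mathcal S_M}\|\le\eta$.*

The accuracy of $\mathcal A$ determines how weak a direction of the mean can be detected. It does not limit the precision $\eta$, whose cost in (4.4) is the parametric $\eta^{-2}$.

**Remark 2.** In (4.1), $\mathcal A$ must be valid when the standardized error depends on the predictors, as the definition of the CVS allows. We make no claim about estimators that are valid only for location-scale models with independent errors. The reduction also uses polynomially more data than $\mathcal A$. It is therefore compatible with the savings in sample size cited in Section 1.

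### 4.2. Equivalence of the three tasks

The columns of the $p\times(p+1)$ matrix
$$\Lambda=E\{\sigma^2(X)(X,\;XX^T-I_p)\}$$
lie in $\mathcal S_V$. Let $\mathcal P_p(d,L,\lambda)$ be the subset of $\mathcal P_p(d,L)$ on which they span $\mathcal S_V$ and all nonzero singular values of $\Lambda$ are at least $\lambda$. Homoscedastic laws are included. If the mean were known, least squares and principal Hessian directions applied to the squared errors would recover the CVS on this class.

Call a task *tractable* if, for each $(d,L,\lambda)$, some algorithm performs it with probability at least $1-\epsilon$ under every law in $\mathcal P_p(d,L,\lambda)$, with sample size and running time polynomial in $p$ and $1/\epsilon$.

**Theorem 3.** *If one of the following tasks is tractable, then all three are.*

(a) *Find a subspace whose projection is within $\epsilon$ of $P_{\mathcal S_V}$.*

(b) *Find an $\epsilon$-exhaustive subspace of dimension at most $d$.*

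(c) *Find a function $\hat\phi$, evaluable in polynomial time, with $\|\hat\phi-\phi\|_{L^2}^2\le\epsilon$.*

The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) follow the strategy of Zhu and Zhu (2009). Theorem 2 supplies the converse.

Sample size alone is not the obstacle. For fixed $(d,L)$, the means have an $\epsilon$-net in $L^2$ whose log-cardinality is polynomial in $p/\epsilon$. Least squares over such a net, with truncated responses, performs (c) with polynomially many observations, but in exponential time.

## 5. Illustrative Examples

### 5.1. A periodic mean

Let $\kappa=(8\pi p)^{1/2}$, let $\beta$ be a unit vector, and consider
$$Y=\kappa^{-s}\cos(\kappa\beta^TX)+\zeta,\qquad\zeta\sim N(0,1).\tag{5.1}$$
Song, Zadik and Bruna (2021) related periodic means to lattice problems through the following theorem of Bruna, Regev, Song and Tang (2021), stated in our scaling.

> Fix $k\ge1$. Let $\beta$ be uniform on the sphere, $X\sim N(0,I_p)$, and $\Theta=\kappa\beta^TX+e \pmod{2\pi}$, with independent $e\sim N(0,2\pi p^{-2k})$. Suppose a polynomial-time algorithm distinguishes samples of $(X,\Theta)$ from samples in which $\Theta$ is uniform and independent of $X$. Then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.

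The *lattice assumption*, standard in cryptography, is that no such quantum algorithms exist. Theorem 2 transfers the difficulty of (5.1) to the variance.

**Theorem 4.** *Under the lattice assumption, there is $L=L(s)$ such that no algorithm running in time polynomial in $p$ estimates the CVS within $p^{-s-1}$, with probability $3/4$, over $\mathcal V_p(3,L,1)$. In particular, none of the tasks in Theorem 3 is tractable.*

### 5.2. A mean that moves the variance index

We next ask only for error $1/3$. A *statistical query* (SQ) algorithm (Kearns (1998)) accesses the law by requesting expectations of functions bounded by 1. Each request is answered within a given tolerance.

**Theorem 5.** *Let $d\ge3$ and $L\ge L_0(s)$. There are positive constants $c,C,\lambda_0$, depending on $(d,L,s)$, such that the following hold for $\lambda\le\lambda_0$ and all sufficiently large $p$.*

(a) *The CVS can be estimated within $1/3$, with probability $3/4$, over $\mathcal V_p(d,L,\lambda)$ in time $p^{C\lambda^{-1/s}}$. This can also be done with that many queries of tolerance $p^{-C\lambda^{-1/s}}$.*

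(b) *No SQ algorithm does so with at most $p^{c\lambda^{-1/s}}$ queries of tolerance $p^{-c\lambda^{-1/s}}$.*

With a known mean, $O(p/\lambda^2)$ observations and one sample average would suffice.

The example for (b) has predictors $(U,W)\in\mathbb R^2\times\mathbb R^{p-2}$. Let $Y\in\{-1,0,1\}$ have conditional mean $g(\beta^TW)$ and conditional variance $1/2$. Here $g$ oscillates rapidly, with $Eg=0$ and $Eg^2=6\lambda$. The response is $Y^*=a(U)Y+\tau(U)\zeta$, where
$$a^2(u)=\frac{4+\tanh u_1-\tanh u_2}{6},\qquad\tau^2(u)=3+\lambda\tanh u_2-\frac{a^2(u)}2.\tag{5.2}$$
Its conditional variance is $3+\lambda\tanh u_2$. If the direction $\beta$ is missed, the apparent variance is $3+4\lambda+\lambda\tanh u_1$, whose index is orthogonal to the true one.

Hiding a direction by matching moments follows Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024). Lemma 3 below supplies the control of derivatives that gives the exponent $\lambda^{-1/s}$.

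## Appendix: Proofs

### A.1. Proof of Theorem 1

(a) Let $u$ be a unit vector orthogonal to $\mathcal S_{Y|W}$. The pair $(u^TW_i,u^T\xi_i)$ is independent of $Y_i$ and of the remaining components of $W_i$ and $\xi_i$. Hence $u^TH_i$ is standard normal and independent of $\{T_\theta,F_i,(I_p-uu^T)H_i\}$. The $i$th summand in (3.1), multiplied on the left by $u^T$, equals
$$(u^TH_i)\{F_i-\tan\theta\,(I_p-uu^T)H_i\}^T-\tan\theta\,\{(u^TH_i)^2-1\}u^T.$$
This has conditional mean zero, so $u^TM(\theta)=0$.

(b) Given the data, the $F_i$ are independent $N(W_i\sin\theta,\cos^2\theta\,I_p)$. The score for $\theta$ from $F_i$ is $\xi_i^TW_i-\tan\theta(|\xi_i|^2-p)$. Substituting $W_i=F_i\sin\theta+H_i\cos\theta$ and $\xi_i=F_i\cos\theta-H_i\sin\theta$ turns it into
$$H_i^TF_i-\tan\theta\,(|H_i|^2-p).$$
Since $T$ is bounded and the score is integrable uniformly on $[0,\theta_1]$, integrating the derivative of the density gives (b).

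(c) Let $Q_w$ be the law of $Y$ given $W=w$. Fix $i$, and let $t(f,y)$ be the mean of the statistic when its $i$th argument is fixed at $(f,y)$ and the others are the $(F_l,Y_l)$. This function is 1-Lipschitz in $y$. Put
$$m(f,z)=E(T_\theta|F_i=f,H_i=z)=\int t(f,y)\,Q_{f\sin\theta+z\cos\theta}(dy).$$
By (3.2), $m$ is Lipschitz in $z$, and its derivative in direction $u$ satisfies $|\partial_um|\le L|Ju|\cos\theta$. For a unit vector $x$, Gaussian integration by parts in $H_i$ shows that the $i$th term of $u^TM(\theta)x$ equals
$$E\{\partial_um(F_i,H_i)\;x^T(F_i-H_i\tan\theta)\}.$$
The second factor has standard deviation $1/\cos\theta$, so this term is at most $L|Ju|$ in absolute value. Summing over $i$ gives the first bound.

Given all $(F_i,W_i)$, the value $G(\theta)$ is computed with independent responses from $Q_{W_i}$. Drawing them from $Q_{F_i}$ instead gives $G(\pi/2)$. Changing one response at a time,
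$$|G(\pi/2)-G(\theta)|\le nL\,E|J(W_1-F_1)|\le nL\{d(2-2\sin\theta)\}^{1/2}\le nL\sqrt d\,(\pi/2-\theta).\qquad\square$$

### A.2. Proof of Theorem 2

Conditioning on directions already found is a familiar device; see Chen and Meka (2020) and Diakonikolas et al. (2025).

Consider a round with $j\le d$. Within a slice $I$, $W$ is standard normal. The law of $Y$ given $W=w$ is the average, over $z\in I$, of its laws given $X=Bz+\Pi w$. Thus (3.2) holds with $J=P_{\mathcal S}\Pi$. Write $\mu_I(w)$ and $\nu_I(w)$ for the mean and variance of this law.

**Lemma 1.** *If $\mathcal E\{\mathrm{span}(B)\}>\varepsilon$, then some slice satisfies*
$$\mathrm{Var}\,\mu_I(W)\ge3b,\qquad E|\nu_I(W)-E\nu_I(W)|\le\frac1{100n}.\tag{A.1}$$

*Proof.* Let $Z=B^TX$, which is independent of $W$, and let $I$ be its slice. Let $Z'$ be a conditionally independent draw from the same slice. For each coordinate $l$,
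$$\Pr(Z_l\le t<Z_l')\le\min(K^{-1},e^{-t^2/2})\le he^{-t^2/4}.$$
Integration gives $E|Z_l-Z_l'|\le8h$, and so $E|Z-Z'|\le8dh$. Since $\phi$ is $L$-Lipschitz and bounded by $L$,
$$E\{\phi(X)-\mu_I(W)\}^2\le16dL^2h.\tag{A.2}$$

The slice mean of $\mu_I(W)$ is a function of $Z$. The triangle inequality therefore gives
$$\sqrt\varepsilon<(16dL^2h)^{1/2}+\Big\{K^{-j}\sum_I\mathrm{Var}\,\mu_I(W)\Big\}^{1/2}.$$
Hence the average in braces is at least $3\varepsilon/4$. Each variance is at most $L^2$, so a fraction at least $\varepsilon/(4L^2)$ of the slices have $\mathrm{Var}\,\mu_I(W)\ge\varepsilon/2=3b$.

Next,
$$\nu_I(w)=E\{\sigma^2(BZ+\Pi w)|Z\in I\}+\mathrm{Var}\{\phi(BZ+\Pi w)|Z\in I\}.$$
The first term differs from its value at $w=0$ by at most $L|P_{\mathcal S_V}\Pi w|$. The matrix $P_{\mathcal S_V}\Pi=(P_{\mathcal S_V}-P_{\mathcal T_0})\Pi$ has norm at most $h$ and rank at most $d$. The mean of the second term is bounded by (A.2). Thus the average over slices of $E|\nu_I(W)-E\nu_I(W)|$ is at most $34dL^2h$. By Markov's inequality, the second condition in (A.1) fails on a fraction at most $3400dL^2hn<\varepsilon/(4L^2)$ of the slices. $\square$

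Since $|\alpha_0-\alpha_1|\le5r$, we have $|\chi(u/R)D(u)|\le\lambda\min(2,10rR)=b$. For all grid values, therefore, $0<a\le1$ and $\tau\ge1$. Changing $y_i$ to $y_i'$ in (4.3) moves the law of $Y_i^*$ by at most $|y_i-y_i'|$ in total variation. So Theorem 1(c) applies to every test in Step 2.

**Lemma 2.** *There is $L'=L'(L,s)$ such that, under (4.1), every slice satisfying (A.1) has grid values $(\nu,v)$ for which $\|\bar M\|\ge1/(4d)$.*

*Proof.* Let $\omega=E\nu_I(W)+\mathrm{Var}\,\mu_I(W)\le L^2$ be the variance of $Y$ in the slice. Obtain $\nu$ by rounding $E\nu_I(W)$ down to its grid. Then $\omega-\nu\ge3b$, and we obtain $v$ by rounding $\omega-\nu$ down to its grid.

We define two laws of $(U,W,Y^*)$. Under $P_1$, the pair $(W,Y)$ comes from the slice and $Y^*=a(U)Y+\tau_1(U,W)\zeta$. Under $P_0$, $Y$ has the same marginal law but is independent of $W$, and $Y^*=a(U)Y+\tau_0(U)\zeta$. Here
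$$\tau_1^2(u,w)=L^2+2+\lambda\tanh(\alpha_1^Tu)-a^2(u)\nu_I(w),$$
$$\tau_0^2(u)=L^2+2+2b+\lambda\tanh(\alpha_0^Tu)-a^2(u)\,\omega .$$
Both lie in $[1,L^2+7]$. Under $P_l$, the conditional variance of $Y^*$ is exactly of the form (2.1) with index $\alpha_l$.

We check the remaining conditions. On $|u|\le2R$, the derivatives of $D$ up to order $s$ are bounded by $C_s\lambda\min(1,rR)\le C_sb$. Now
$$a=(b/v)^{1/2}\{2+\chi(\cdot/R)D/b\}^{1/2},$$
where $b/v\le1/3$ and the expression in braces lies in $[1,3]$. So the derivatives of $a$ up to order $s$ are bounded in terms of $s$ alone. The two conditional means are $a(u)\mu_I(w)$ and $a(u)E\mu_I(W)$, and $\mu_I$ inherits the bounds on $\phi$. Conditional fourth moments are bounded in terms of $L$. This gives (C2).

Writing $\nu_I$ as an average of $\sigma^2+\phi^2$, minus $\mu_I^2$, shows that $|\nu_I(w)-\nu_I(w')|\le5L^2|J(w-w')|$. Hence $\tau_0$ and $\tau_1$ are Lipschitz in $(u,Jw)$. Together with (3.2), this gives (C1) for the subspace $\mathbb R^2\oplus\Pi\mathcal S$. Thus $P_0,P_1\in\mathcal V_{p+2}(d+2,L',\lambda)$ for some $L'(L,s)$.

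Since $\|\alpha_0\alpha_0^T-\alpha_1\alpha_1^T\|=3r$, (4.1) shows that the output of $\mathcal A$ is within $r$ of $\alpha_1\alpha_1^T$ with probability at least $3/4$ under $P_1$, and at most $1/4$ under $P_0$.

The actual inputs to $\mathcal A$ at $\theta=\pi/2$ and $\theta=0$ differ from $P_1$ and $P_0$, respectively, only in using $\tau$. We have $\tau_1^2-\tau^2=a^2\{\nu-\nu_I(w)\}$ and, for $|u|\le R$, $\tau_0^2-\tau^2=a^2(v+\nu-\omega)$. Also $\Pr(|U|>R)=1/(100n)$. Two normal laws with equal means and variances at least 1 differ in total variation by at most the difference of their variances. By (A.1), the samples of size $n$ therefore differ by at most $0.02$ in total variation at each endpoint.

It follows that $G(\pi/2)-G(0)\ge0.46$. Theorem 1(b) and (c) then give $\mathrm{tr}\,\bar M\ge0.36$ and $\mathrm{rank}\,\bar M\le d$, which imply the claim. $\square$

*Sampling.* An unbiased estimate of $\bar M$ is $\theta_1$ times the random matrix inside (3.1), with $\theta$ uniform on $(0,\theta_1)$. Given $\theta$, the summands are independent and centered, and $0\le T\le1$. Its mean squared Frobenius norm is thus at most
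$$2\theta_1^2np^2/\cos^2\theta_1\le Cn^3p^2 .$$
At most $N_0=(d+1)K^d(100nL^2+1)^2$ matrices are estimated in all rounds. Average $\lceil Cn^3p^2N_0/(\eta_0^2\delta)\rceil$ independent copies for each. By Chebyshev's inequality, applied conditionally on earlier rounds, every error $\|\widehat M-\bar M\|$ is at most $\eta_0$ with probability at least $1-\delta$. One observation from a slice costs at most $K^d$ observations in expectation. This gives (4.4).

*Accuracy.* Work on the event just described, and put $\rho=\|(I_p-P_{\mathcal S})B\|$. Initially $\rho\le\eta_0$, because $\mathcal S_V\subseteq\mathcal S$.

Since $JB=0$, Theorem 1(c) gives $\Pi\bar M=\bar M$, and hence $\|\Pi\widehat M-\bar M\|\le\eta_0$. For a unit vector $u\perp\mathcal S$, we have $|Ju|=|P_{\mathcal S}BB^Tu|\le\rho$. Therefore $\|(I_p-P_{\mathcal S})\bar M\|\le2nL\rho$.

An appended vector is thus orthogonal to $B$ and lies within $8d(2nL\rho+\eta_0)$ of $\mathcal S$. So each update multiplies $\max(\rho,\eta_0)$ by at most $25dnL$. Through $d+1$ updates we have $\rho\le\eta<1$, which forces $\dim\mathrm{span}(B)\le\dim\mathcal S\le d$. The procedure is therefore never abandoned.

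When it returns, every $\|\bar M\|<1/(8d)+\eta_0\le1/(4d)$. Lemmas 1 and 2 then give $\mathcal E(\widehat{\mathcal T})\le\varepsilon$. $\square$

*Proof of Corollary 1.* Here $\mathcal S=\mathcal S_M$. Let $\mathcal T=P_{\mathcal S}\widehat{\mathcal T}$. Since $\widehat{\mathcal T}\subseteq\mathcal T\oplus\mathcal S^\perp$, and $P_{\mathcal S^\perp}X$ is independent of $P_{\mathcal S}X$,
$$\mathcal E(\mathcal T)=\mathcal E(\mathcal T\oplus\mathcal S^\perp)\le\mathcal E(\widehat{\mathcal T})\le\varepsilon .$$
Hence $\mathcal T=\mathcal S$, and the dimensions agree. For subspaces of equal dimension, $\|P_{\widehat{\mathcal T}}-P_{\mathcal S}\|=\|(I_p-P_{\mathcal S})P_{\widehat{\mathcal T}}\|$. $\square$

### A.3. Proof of Theorem 3

(a)$\Rightarrow$(b). For standard normal $Z$,
$$E(Z\tanh Z)=E\cosh^{-2}Z\ge Ee^{-Z^2}>1/2 .$$
Hence $\mathcal V_{p+2}(d+2,L',1)\subseteq\mathcal P_{p+2}(d+2,L',1/2)$. Task (a) therefore supplies an estimator satisfying (4.1) with $\lambda=1$, for any $r\le1/4$, with $n$ and running time polynomial in $p/r$. Take $r=c(\epsilon/p)^2$ with $c$ small, so that $r\le\varepsilon\le\epsilon$ in (4.2).

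With $\eta=1/2$, the number $1/\eta_0$ is polynomial in $p/\epsilon$. A second use of (a), on the original law and with parameter $\min(\eta_0,\epsilon/3)$, provides $\mathcal T_0$. Apply Theorem 2 with $\delta=\epsilon/3$, and stop it at $3/\epsilon$ times the bound on its expected cost.

(b)$\Rightarrow$(c). Obtain an $(\epsilon/2)$-exhaustive subspace with orthonormal basis $B$. The function $E(Y|B^TX=z)$ is $L$-Lipschitz and bounded by $L$. Slice as in Step 1, with $K$ intervals per coordinate. Estimate each slice mean by $K^j$ times the average of $Y1(B^TX\in I)$ over $N$ new observations. As in (A.2), the expected squared error for this function is at most $16dL^2K^{-1/2}+L^2K^d/N$. Polynomial choices of $K$ and $N$ make this at most $\epsilon^2/4$, and Markov's inequality gives (c).

(c)$\Rightarrow$(a). Obtain $\hat\phi$ with squared error $\epsilon'$, and truncate it to $[-L,L]$. Average $\{Y-\hat\phi(X)\}^2(X,XX^T-I_p)$ over $N$ new observations. In Frobenius norm, this estimate of $\Lambda$ has bias at most $Cp\sqrt{\epsilon'}$ and standard deviation at most $Cp/\sqrt N$. Keep its left singular vectors with singular values above $\lambda/2$. If the estimation error is $t<\lambda/2$, their span has dimension $\dim\mathcal S_V$ and its projection is within $2t/\lambda$ of $P_{\mathcal S_V}$. Polynomial choices of $1/\epsilon'$ and $N$ complete the proof. $\square$

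### A.4. Proof of Theorem 4

Take $L=L'(3,s)$, and suppose such an algorithm exists. Then (4.1) holds with $d=1$, $\lambda=1$ and polynomial $n$, and $\varepsilon=O(p^{-s-1}\sqrt{\log p})$. Model (5.1) belongs to $\mathcal P_p(1,3)$. For large $p$,
$$\mathcal E(\{0\})=\kappa^{-2s}(1-e^{-\kappa^2})^2/2>\varepsilon .$$
By Corollary 1 and Markov's inequality, a polynomial-time algorithm using a polynomial number $N$ of observations returns, with probability $0.9$, a unit vector $\hat\beta$ with $\min_\pm|\hat\beta\pm\beta|\le1/(10\kappa)$.

Choose $k$ so that $Np^{-k}\to0$. Given the samples $(X,\Theta)$ of Section 5.1, run this algorithm with responses $\kappa^{-s}\cos\Theta+\zeta$. In the dependent case, each observation is within $E|e|\le3p^{-k}$ of (5.1) in total variation. So the algorithm succeeds with probability $0.9-o(1)$. When it does, one of the two means $E\cos(\Theta\pm\kappa\hat\beta^TX)$, taken over a new observation, exceeds $0.9$. In the independent case both means vanish, whatever $\hat\beta$ is. A constant number of new observations distinguishes the two cases, contradicting the lattice assumption.

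The last assertion follows from $\mathcal V_p(3,L,1)\subseteq\mathcal P_p(3,L,1/2)$ and Theorem 3. $\square$

### A.5. Proof of Theorem 5

Write $\|\cdot\|_2$ for the Gaussian $L^2$ norm, and $\mathsf H_k$ for the projection onto polynomials of degree less than $k$.

**Lemma 3.** *For every $k\ge1$ there is a smooth $g_0:\mathbb R\to[-2,2]$ with $\mathsf H_kg_0=0$, $\mathsf H_k(g_0^2-1/2)=0$, and $\sup|g_0^{(i)}|\le C_sk^{i/2}$ for $i\le s$.*

*Proof.* Put $\gamma=30\sqrt k$ and $\psi(z)=e^{-z^2/2}$. We seek
$$g_0(z)=\cos\gamma z+\psi(z)\{P(z)+Q(z)\cos\gamma z\},$$
where $P$ and $Q$ are polynomials of degree less than $k$. The Hermite recurrences give $\|P'\|_2\le\sqrt k\|P\|_2$ and $\|zP\|_2\le2\sqrt k\|P\|_2$. We use three estimates.

First, Jensen's inequality gives $E(\psi P^2)\ge e^{-2k}$ when $\|P\|_2=1$. So the symmetric map $\mathsf BP=\mathsf H_k(\psi P)$ has $\|\mathsf B^{-1}\|\le e^{2k}$.

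Second, Taylor's formula gives $\|P(\cdot+\mathrm i\sqrt k)\|_2\le e^k\|P\|_2$. Shifting the contour of integration by $\mathrm i\sqrt k$ then yields
$$|E(PQ\psi^me^{\mathrm i\gamma'Z})|\le e^{-27k}\|P\|_2\|Q\|_2,\qquad m\in\{0,1\},\ \gamma'\ge\gamma .$$

Third, the normalized Hermite polynomials $h_l$ satisfy $|\psi h_l|\le2$, by Cramér's inequality, and $(\psi h_l)'=-\sqrt{l+1}\,\psi h_{l+1}$. Hence
$$\sup|(\psi P)^{(i)}|\le2\sqrt k\,(k+i)^{i/2}\|P\|_2 .$$

Now
$$g_0^2-\tfrac12=\psi Q+\tfrac12\cos2\gamma z+2\psi P\cos\gamma z+\psi Q\cos2\gamma z+\psi^2(P+Q\cos\gamma z)^2 .$$
The two required equations thus take the form $\mathsf BP=R_1(P,Q)$ and $\mathsf BQ=R_2(P,Q)$, with continuous $R_1$ and $R_2$. When $\|P\|_2,\|Q\|_2\le e^{-10k}$, the three estimates give
$$\|\mathsf B^{-1}R_l\|_2\le e^{2k}(4e^{-27k}+16ke^{-20k})\le e^{-10k},\qquad l=1,2 .$$
Brouwer's theorem provides a solution in this set. The third estimate gives the bounds on $g_0$ and its derivatives. $\square$

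*Lower bound.* Let $k=\lfloor\lambda^{-1/s}\rfloor$ and $g=\sqrt{12\lambda}\,g_0$. The first $s$ derivatives of $g$ are bounded in terms of $s$, and $|g|\le1/2$ for small $\lambda$. Let
$$\Pr(Y=\pm1|W)=(1/2+g^2\pm g)/2,$$
with $g$ evaluated at $\beta^TW$. Let $P_\beta$ be the law of $(U,W,Y^*)$ given by (5.2). Let $P_0$ be the corresponding law when $Y$ keeps its marginal distribution but is independent of $W$. All these laws belong to $\mathcal V_p(3,L_0(s),\lambda)$. The CVS is the $u_2$ axis under $P_\beta$ and the $u_1$ axis under $P_0$.

Integrating a query over $(U,\zeta)$ gives a function $q(w,y)$ bounded by 1. The difference between its expectations under $P_\beta$ and $P_0$ is $\sum_y\Delta_y(\beta)$, where
$$\Delta_y(\beta)=E\{q(W,y)\pi_y(\beta^TW)\},\qquad\pi_y(z)=\Pr(Y=y|\beta^TW=z)-\Pr(Y=y).$$
Here $|\pi_y|\le1$, and $\mathsf H_k\pi_y=0$ by Lemma 3. The Hermite expansion gives $|E\{\pi_y(\beta^TW)\pi_y(\beta'^TW)\}|\le|\beta^T\beta'|^k$. For independent uniform unit vectors $\beta$ and $\beta'$, the Cauchy–Schwarz inequality yields
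$$E_\beta|\Delta_y|\le\big\|E_\beta\{\mathrm{sign}(\Delta_y)\,\pi_y(\beta^T\cdot)\}\big\|_2\le(E|\beta^T\beta'|^k)^{1/2}\le\Big(\frac k{p-2}\Big)^{k/4}.$$

Answer every query with its exact expectation under $P_0$. Suppose there are at most $p^{k/10}$ queries, each of tolerance $p^{-k/10}$. By Markov's inequality, all answers are also admissible under $P_\beta$, except with probability at most
$$3p^{k/5}\{k/(p-2)\}^{k/4}=o(1).$$
No output is within $1/3$ of both axes. The algorithm therefore cannot succeed with probability $3/4$ under $P_0$ and under every $P_\beta$.

*Upper bound.* For $k\ge2s$, the Hermite expansion gives
$$\|f-\mathsf H_kf\|_2^2\le(2/k)^sE\|\nabla^sf\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Apply this to $\phi$ and to $(u^Tx)\phi(x)$, for a unit vector $u$. Each depends on at most $d+1$ directions, so both squared errors are at most $Ck^{-s}$. Consider
$$m=E[XY\{Y-\mathsf H_k\phi(X)\}]=\lambda E(Z\tanh Z)\,\alpha+E\{X\phi\,(\phi-\mathsf H_k\phi)\}.$$
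The first term has length at least $\lambda/2$. The component of the second term along $u$ is the inner product of the two approximation errors. It is at most $Ck^{-s}\le\lambda/20$ when $k=\lceil C'\lambda^{-1/s}\rceil$. Any estimate within $\lambda/20$ of $m$ therefore spans a line whose projection is within $1/5$ of $\alpha\alpha^T$.

Finally,
$$m=E(XY^2)-\sum_{f}E\{XYf(X)\}E\{Yf(X)\},$$
where the sum is over the at most $p^k$ normalized Hermite polynomials of degree less than $k$. Each scalar variable here has second moment at most $Ck$. For large $p$ it suffices to estimate every expectation within $p^{-2k}$. This can be done with $p^{O(k)}$ observations or, after truncation and rescaling, with queries of tolerance $p^{-O(k)}$. $\square$
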